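# The Exponent 2/3 for Bilinear Maximization over Symmetric Polytopes. Application to the Regularity Modulus of Linear Systems with Equations

Claude

*Autonomous unpublished manuscript*

This paper asks how accurately the modulus of metric regularity of a finite linear system can be computed in polynomial time. The system has $m$ equations and any number of inequalities, its right-hand side is perturbed, and the norms are polyhedral. When the unit balls are given as projections of polytopes, we provide a randomized algorithm with approximation factor $O(m^{2/3}\log N)$, where $N$ is the input length. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm attains $o((m/\log m)^{2/3})$. Both bounds are first proved for the maximum of the inner product over two symmetric projected polytopes, which is also the optimization form of their containment problem. Under the same hypothesis, the optimal exponent is $1/2$ if the ball of perturbations is given by its facets. For the Chebyshev norm we prove the lower bound $1/3$, and the exact exponent remains open.

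*Keywords:* Metric regularity, linear systems, bilinear programming, polytope containment, hardness of approximation

*2020 Mathematics Subject Classification:* 90C31, 90C60, 49J53, 52B55, 68Q17

## 1. Introduction

Consider the parameterized system, in $\mathbb R^n$,
$$\mathcal F(y):=\{x\mid a_t'x\ge b_t+y_t,\ t\in T;\ \ a_s'x=b_s+y_s,\ s\in S\},\tag{1}$$
where $T$ and $S$ are disjoint finite sets and $m:=|S|\ge2$. The space $\mathbb R^n$ carries a polyhedral norm, and the size of $y=(y_T,y_S)$ is
$$\max\{\|y_T\|_\infty,\ \|y_S\|_P\},\tag{2}$$
where $\|\cdot\|_P$ is the norm whose unit ball is a polytope $P\subset\mathbb R^m$. Put $\mathcal G:=\mathcal F^{-1}$ and fix $\bar x\in\mathcal F(0)$. The *regularity modulus* $\operatorname{reg}\mathcal G(\bar x\mid0)$, which is also the Lipschitz modulus of $\mathcal F$, is the infimum of those $\kappa$ for which
$$d(x,\mathcal F(y))\le\kappa\,d(y,\mathcal G(x))$$
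holds for all $(x,y)$ near $(\bar x,0)$. See [21] for the general theory and [7] for linear systems.

For the Chebyshev norm, $P=[-1,1]^m$, Cánovas, Gómez-Senent and Parra [8, Thm. 4.6] computed this modulus by splitting the equations into inequalities. They allow infinitely many inequalities and perturbations of both sides. The modulus is the maximum of the moduli of $2^m$ inequality systems, one for each sign vector, and each of these comes from a convex program. For finite systems and general $P$ one needs a linear program for each vertex of $P$ (Lemma 5.1). This raises the question of what can be learned about the modulus from polynomially many linear programs.

We show that the answer depends on how $P$ is described. The table summarizes Theorem 5.3 and Remark 5.4. The algorithms are randomized, $N$ is the input length, and the last column assumes the randomized Exponential Time Hypothesis.

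| Description of $P$ | Attainable in polynomial time | Not attainable |
|---|---|---|
| projection of a polytope | $O(m^{2/3}\log N)$ | $o((m/\log m)^{2/3})$ |
| list of facets | $O(\sqrt{m\log N})$ | $O(m^{1/2-\varepsilon})$, $\varepsilon>0$ |
| $[-1,1]^m$ | $O(\sqrt{m/\log m})$, by [17] | $o((m/\log m)^{1/3})$ |

The first row is our main result. It concerns the quantity
$$\beta(P,Q):=\max\{u'v\mid u\in P,\ v\in Q\}=\min\{\lambda\ge0\mid P\subset\lambda Q^\circ\}\tag{3}$$
for two symmetric, full-dimensional projected polytopes in $\mathbb R^m$. Hence it also gives the approximation exponent of symmetric disjoint bilinear programming and of symmetric polytope containment.

Containment problems of this kind were shown to be coNP-complete by Freund and Orlin [11], and Brieden [5] gave evidence against constant-factor approximation of norm maxima over polytopes. A barycentric spanner [2] approximates (3) within $O(m)$. If the bodies are accessible only through oracles, no polynomial algorithm does better than order $m/\log m$; this follows from Brieden et al. [6] on taking $P=Q$. We know of no published algorithm with exponent below $1$ for projected polytopes. Estimates of related condition measures are studied by Freund and Vera [12], and exact algorithms for Hoffman constants by Peña, Vera and Zuluaga [18].

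Our algorithm passes the oracle barrier by using the Lagrange multipliers of the linear programs it solves. It combines the slack factorization of Yannakakis [22] with a level-one inequality on the discrete cube; Fawzi [10] uses related tools to bound the size of lifts. It also uses the $\ell$-position, computed by convex programming as in Dadush and Vempala [9]. The lower bounds rest on restrictions of multilinear forms, a structure familiar from key distribution [4]. We combine these with alternating signs, so that the contribution of any partial solution cancels.

Section 2 fixes the computational model and quotes the results that we need. Section 3 contains the algorithms for (3), and Section 4 the lower bounds. Section 5 transfers both to system (1).

**Remark about notation.** Vectors are columns, a prime denotes transposition, $e_i$ are the coordinate vectors, and $\mathbb B$ is the Euclidean unit ball. *Symmetric* means symmetric about the origin. For a compact set $Z$ we write $h_Z$ for its support function and
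$$\operatorname{aconv}Z:=\operatorname{conv}(Z\cup-Z),\qquad \operatorname{rad}Z:=\max_{z\in Z}\|z\|_2,\qquad w(Z):=\mathbb E\,h_Z(g),$$
where $g$ is a standard Gaussian vector. A *random sign* vector or matrix has independent uniform entries in $\{-1,1\}$.

## 2. Preliminaries

**Definition 2.1.** A *lift* of a polytope $P$ is a representation $P=\{Bz\mid Cz\le d\}$ with rational data.

By adding a box of polynomial bit size, we may assume that $\{z\mid Cz\le d\}$ is bounded. Linear images, intersections and convex hulls of unions [3] have lifts whose numbers of variables and inequalities are additive, up to a constant factor. If $0\in\operatorname{int}P$, linear programming duality gives a lift of the polar $P^\circ$. We use the standard polynomial algorithms for polyhedra and convex programs [14].

An algorithm *approximates* $\beta$ *within* $\alpha$ if, with probability at least $2/3$, it returns a number $\theta$ with $\theta\le\beta\le\alpha\theta$.

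**Definition 2.2** (cf. [15]). The *randomized Exponential Time Hypothesis* (rETH) asserts that, for some $\delta>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $\nu$ variables in time $O(2^{\delta\nu})$.

The next result is Pisier's $K$-convexity estimate, in the trace-duality form of Figiel and Tomczak-Jaegermann.

**Theorem 2.3** ([19, Chs. 2 and 3]). *Let $Q\subset\mathbb R^m$, $m\ge2$, be a symmetric convex body, and put $\ell(A):=\mathbb E\|Ag\|_Q$ for $m\times m$ matrices $A$. Then, for every $m\times m$ matrix $L$,*
$$\mathbb E\,h_Q(Lg)\le O(\log m)\,\max\{\operatorname{tr}(L'B)\mid\ell(B)\le1\}.$$

By Jensen's inequality, a random sign vector $\gamma$ satisfies
$$\mathbb E\,\phi(\gamma)\le\sqrt{\pi/2}\ \mathbb E\,\phi(g)\quad\text{for every seminorm }\phi.\tag{4}$$
We also recall that
$$w(\operatorname{aconv}Z)\le\sqrt{2\log(2|Z|)}\ \operatorname{rad}Z\quad\text{for finite }Z.\tag{5}$$

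**Lemma 2.4.** *Let $G$ be a random sign matrix with $m$ rows.*

(i) *For fixed $u,v$ and $0<t\le1$, we have $|m^{-1}(Gu)'Gv-u'v|\le t\|u\|_2\|v\|_2$ with probability at least $1-4e^{-mt^2/12}$.*

(ii) *For compact $Z$, we have $\mathbb E\max_{z\in Z}\|Gz\|_2\le\sqrt{\pi/2}\,\big(\sqrt m\operatorname{rad}Z+w(Z)\big)$.*

Part (i) follows from [1] by polarization. Part (ii) follows from the Chevet–Gordon inequality [13] and (4).

## 3. Approximation of bilinear maxima

In this section $P$ and $Q$ are symmetric polytopes in $\mathbb R^m$ given by lifts. The first lemma encloses such a polytope in the hull of few short vectors, which need not belong to it.

**Lemma 3.1.** *Let $P$ be full-dimensional, with a lift having at most $N$ inequalities, $N\ge m\ge2$. Draw $200m^2N$ independent random sign vectors $\gamma\in\mathbb R^m$. Let $\widehat{\mathbb E}$ denote the average over this sample, and put $\widehat w:=\widehat{\mathbb E}\,h_P(\gamma)$. With probability at least $0.95$, one can compute from the sample, in polynomial time, at most $N$ vectors $p_i$ such that*
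$$P\subset\operatorname{aconv}\{p_i\},\qquad\max_i\|p_i\|_2=O\big(\widehat w\sqrt{\log N}\big).$$

**Proof.** Write $P=B(Z)$, with $Z=\{z\mid Cz\le d\}$ bounded. Discard the slack functions that vanish identically on $Z$. Scale the others, denoted by $s_i$, so that $\max_Zs_i=1$.

Optimal multipliers $\alpha_i(\gamma)\ge0$ for the linear program defining $h_P(\gamma)$ satisfy
$$h_P(\gamma)-\gamma'Bz=\sum_i\alpha_i(\gamma)s_i(z),\qquad z\in Z.$$
Put $\delta_i(\gamma):=(\alpha_i(-\gamma)-\alpha_i(\gamma))/2$. Subtracting and adding the identities for $\gamma$ and $-\gamma$, we get
$$\gamma'Bz=\sum_i\delta_i(\gamma)s_i(z),\qquad\sum_i|\delta_i(\gamma)|s_i(z)\le h_P(\gamma).\tag{6}$$
In particular, $|\delta_i(\gamma)|\le h_P(\gamma)$.

Let $\Sigma:=\widehat{\mathbb E}\,\gamma\gamma'$. The expected squared Frobenius norm of $\Sigma-I$ is at most $1/(200N)$, so $\Sigma\succeq I/2$ with probability at least $0.98$. In that case define
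$$\omega_i:=\widehat{\mathbb E}|\delta_i|+\widehat w/N,\qquad p_i:=2\widehat w\,\Sigma^{-1}\widehat{\mathbb E}\big[(\delta_i/\omega_i)\gamma\big].$$
By (6), $Bz=\sum_i\frac{s_i(z)\omega_i}{2\widehat w}\,p_i$, and the coefficients are nonnegative with sum at most one. This proves the inclusion.

For $u\in P$ we have $\|u\|_2^2/2\le\widehat{\mathbb E}(\gamma'u)^2\le\sqrt m\,\|u\|_2\,\widehat w$, and therefore $h_P(\gamma)\le2m\widehat w$. Thus $f:=\delta_i/\omega_i$ satisfies
$$\widehat{\mathbb E}|f|\le1,\qquad|f|\le\Theta:=2mN.$$
The sample has size $\Theta k$, where $k:=100m$. The extreme points of this set of functions take the values $\pm\Theta$ on $k$ sample points and vanish elsewhere. Hence $\widehat{\mathbb E}[f\gamma]$ is a convex combination of vectors $\xi/k$, where $\xi$ is a signed sum of $k$ sample vectors.

There are at most $(2e\Theta)^k$ such sums, and each satisfies $\mathbb E\exp(\|\xi\|_2^2/4k)\le2^{m/2}$. So, with probability at least $0.99$, all of them have $\|\xi\|_2^2=O(k^2\log\Theta)$. This gives the bound on $\|p_i\|_2$. □

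**Lemma 3.2.** *Let $Q$ be full-dimensional and $m\ge2$. A randomized polynomial-time algorithm finds, with probability at least $0.99$, an invertible symmetric rational matrix $A$ with*
$$\mathbb E\|Ag\|_Q\cdot\mathbb E\,h_Q(A^{-1}g)=O(m\log m).$$

**Proof.** Let $\ell$ be as in Theorem 2.3. The function $g\mapsto\|Ag\|_Q$ is Lipschitz with constant $\sqrt{\pi/2}\,\ell(A)$. So, if $\ell(A)=1$, its average $\widehat\ell(A)$ over $R$ Gaussian samples differs from $1$ by more than $\varepsilon$ with probability at most $2e^{-R\varepsilon^2/\pi}$. The unit sphere of the norm $\ell$ has an $\varepsilon$-net with at most $(3/\varepsilon)^{m^2}$ points. Taking $\varepsilon$ to be a small multiple of $1/m$ and $R=O(m^5)$, we obtain, with the required probability,
$$|\widehat\ell(A)-\ell(A)|\le\ell(A)/(2m)\quad\text{for all }A.$$
The same Lipschitz bound allows us to round the samples to rational vectors.

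The polytope $\{\widehat\ell\le1\}$ has a lift of polynomial size. By convex programming, find a positive definite member $A$ whose determinant is at least half the maximum over such members. Put $A_1:=A/\ell(A)$. Since $\ell(BO)=\ell(B)$ for orthogonal $O$, polar decomposition gives
$$|\det B|\le O(1)\,\ell(B)^m\det A_1\quad\text{for all }B.$$
Now let $\ell(B)\le1$, and choose $O$ so that $A_1^{-1}BO$ is positive semidefinite. Then
$$1+\frac{\operatorname{tr}(A_1^{-1}B)}m\le\det\Big(I+\frac{A_1^{-1}BO}m\Big)=\frac{\det(A_1+BO/m)}{\det A_1}=O(1).$$
Theorem 2.3 with $L=A_1^{-1}$ completes the proof. □

**Theorem 3.3.** *Let $P,Q\subset\mathbb R^m$ be symmetric polytopes given by lifts of total length $N$, with $P$ full-dimensional. A randomized polynomial-time algorithm finds $u\in P$ and $v\in Q$ such that, with probability at least $2/3$,*
$$\beta(P,Q)\le O(m^{2/3}\log N)\ u'v.$$

**Proof.** By restricting to the span of $Q$ and projecting $P$, we may assume that $Q$ is also full-dimensional, and that $m\ge2$.

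*Step 1: enclosing both polytopes.* Replace $(P,Q)$ by $(AP,A^{-1}Q)$, with $A$ from Lemma 3.2. This preserves inner products. Lemma 3.1 gives
$$P\subset\operatorname{aconv}\{p_i\},\qquad Q\subset\operatorname{aconv}\{q_j\}.\tag{7}$$
Put $R_P:=\max\|p_i\|_2$ and $R_Q:=\max\|q_j\|_2$. Let $\theta_0$ be the maximum of $h_P(\gamma)/\|\gamma\|_Q$ over the sample used for $P$. It is the inner product of a known pair in $P\times Q$, and $\widehat{\mathbb E}\,h_P(\gamma)\le\theta_0\,\widehat{\mathbb E}\|\gamma\|_Q$. By Markov's inequality, (4) and Lemma 3.2, with overall probability at least $2/3$ we have (7) and
$$R_PR_Q=O(\theta_0\,m\log m\log N).\tag{8}$$
We assume this from now on. The algorithm is stopped if it exceeds the time bound obtained below.

*Step 2: collecting points of $Q$.* Choose a rational $s$ within a factor $2$ of $\theta_0m^{2/3}\log N/R_P$. We maintain vertices $v_1,\dots,v_t$ of $Q$, initially none, and the matrix
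$$H:=s^2I+\sum_{l\le t}v_lv_l'.$$
For each $p\in\{p_i\}\cup\{q_j\}$, compute a vertex $v$ maximizing $p'H^{-1}v$ over $Q$. If one of these vertices has $v'H^{-1}v>1$, append it to the list and repeat. Otherwise stop.

Each addition at least doubles $\det H$, so $2^t\le(1+tR_Q^2/s^2)^m$. By (8), $R_Q/s=O(m)$. Hence the procedure stops with $t=O(m\log m)$.

*Step 3: the estimate.* At termination, the Cauchy–Schwarz inequality gives
$$h_Q(H^{-1}p)\le(p'H^{-1}p)^{1/2}\le\|p\|_2/s$$
for every $p$ in the two lists. By (7), all $u\in P$ and $v\in Q$ then satisfy
$$u'H^{-1}v\le R_P/s,\qquad v'H^{-1}v\le R_Q/s.$$
Let $\theta:=\max\{\theta_0,h_P(v_1),\dots,h_P(v_t)\}$. Since $\sum_l(v_l'H^{-1}v)^2\le v'H^{-1}v$, we obtain
$$u'v=s^2\,u'H^{-1}v+\sum_l(u'v_l)(v_l'H^{-1}v)\le sR_P+\theta\sqrt{tR_Q/s}.$$
The first term is $O(\theta m^{2/3}\log N)$. By (8), $R_Q/s=O(m^{1/3}\log m)$, so the second is $O(\theta m^{2/3}\log m)$. The algorithm returns a pair attaining $\theta$. □

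When the facets of $P$ are known, a standard argument gives a smaller exponent.

**Proposition 3.4.** *Let $P=\{y\mid|f_l'y|\le1\text{ for all }l\}$ be a polytope given by the vectors $f_l$, and let $Q$ be symmetric and given by a lift. Then $\beta(P,Q)$ can be approximated within $O(\sqrt{m\log N})$ in randomized polynomial time.*

**Proof.** Using an approximate John ellipsoid [16], change coordinates so that $\mathbb B\subset P\subset2\sqrt m\,\mathbb B$. Then $\|f_l\|_2\le1$. Draw $100m^2$ random sign vectors. With probability at least $2/3$ we have $\widehat{\mathbb E}\,\gamma\gamma'\succeq I/2$ and, by Hoeffding's inequality, $\|\gamma\|_P=O(\sqrt{\log N})$ throughout the sample. Let $\theta$ be the largest value of $h_Q(\gamma)/\|\gamma\|_P$ on the sample. Then
$$\theta\le\beta(P,Q)\le2\sqrt m\operatorname{rad}Q\le2\sqrt{2m}\,\max_\gamma h_Q(\gamma)=O\big(\theta\sqrt{m\log N}\big).\qquad\square$$

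## 4. Optimality of the exponents

Fix integers $c\ge1$ and $r\ge3$, and let $\varphi$ be a 3-CNF formula with $\nu$ variables, $\nu$ large. In this section $K$ denotes constants that depend only on $c$ and $r$ and may change from line to line. Put $k:=r^c$. Choose a prime $q$ between $2^{\lceil\nu/(rk)\rceil}$ and twice that number, and let
$$D:=\lfloor q^{1/(13ck)}\rfloor.$$

A *block* is a $c$-linear form on $\mathbb F_q^r$, so it has $k$ coefficients. A *message* is an $r$-tuple of blocks. Divide the variables of $\varphi$ into $r$ groups of size at most $\lceil\nu/r\rceil$, and fix for each group a surjection from blocks to its truth assignments. Then messages encode assignments, and each clause $\chi$ involves a set $I(\chi)$ of at most three block positions.

A *face* is a subset $\tau\subset\{1,\dots,c\}\times\{1,\dots,D\}$ whose elements, called *nodes*, have distinct first coordinates. Attach an independent uniform vector of $\mathbb F_q^r$ to every node. For a block or message $F$, the *restriction* $F|\tau$ is obtained by substituting, for each node $(j,l)\in\tau$, its vector for the $j$-th argument.

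Let $V_\tau$ be the space of $r$-tuples of multilinear forms in the arguments left free by $\tau$. An element $\zeta\in V_\rho$ has a restriction $\zeta|\tau\in V_\tau$ for each face $\tau\supset\rho$. Note that $|V_\tau|\le q^k$ if $\tau\ne\varnothing$. We shall use the following condition:

**(G)** A block is determined by its restrictions to any $k$ pairwise disjoint nonempty faces.

This holds with probability $1-o(1)$. Indeed, such faces extend to $k$ disjoint faces of size $c$. The determinant of the corresponding $k$ evaluation functionals is a nonzero polynomial of degree $ck$ in the node vectors. By the Schwartz–Zippel lemma, (G) fails with probability at most $ckD^{ck}/q$. We assume (G) from now on.

We work in the space $\mathbb R^M$ whose coordinates are the pairs $(\tau,\zeta)$, with $\tau$ a nonempty face and $\zeta\in V_\tau$. Here $M\le q^{k+1}$, so $\log M\le K\log D$. Let $J$ be the diagonal matrix with entries $(-1)^{|\tau|-1}$. For a face $\rho$ and $\zeta\in V_\rho$, put
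$$x^{\rho,\zeta}:=\sum_{\tau\supset\rho,\ \tau\ne\varnothing}D^{-|\tau|/2}\,e_{(\tau,\,\zeta|\tau)},\qquad X:=\{x^{\rho,\zeta}\mid\rho\ne\varnothing,\ \zeta\in V_\rho\}.$$
For a message $z$ we write $u^z:=x^{\varnothing,z}$. Thus $u^z$ represents a whole message, while the elements of $X$ represent partial information. There are $\binom cjD^j$ faces of size $j$, and counting gives
$$\|x^{\rho,\zeta}\|_2^2\le2^cD^{-|\rho|},\qquad\|x^{\rho,\zeta}\|_1\le D^c,\qquad(u^z)'Ju^z=1.\tag{9}$$

Without $J$, the inner product of $u^z$ with an element of $X$ can be of order $1/D$. The signs reduce it to order $D^{-c}$.

**Lemma 4.1.** *If $x\in X$, and $\tilde x$ belongs to $X$ or has the form $u^z$, then $|x'J\tilde x|\le KD^{-c}$.*

**Proof.** For $\zeta\in V_\rho$, define
$$\psi(\rho,\zeta):=\sum_{\tau\supset\rho,\ \zeta|\tau=0}(-1/D)^{|\tau|}.$$
Let $x=x^{\rho_1,\zeta_1}$, $\tilde x=x^{\rho_2,\zeta_2}$ and $\rho:=\rho_1\cup\rho_2$. Then $x'J\tilde x$ is zero if $\rho$ is not a face, and equals $-\psi(\rho,\zeta_1|\rho-\zeta_2|\rho)$ otherwise. We prove $|\psi(\rho,\zeta)|\le KD^{-c}$ by downward induction on $|\rho|$. The case $|\rho|=c$ is clear, so let $|\rho|<c$.

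If $\zeta=0$, then $\psi(\rho,\zeta)=(-1/D)^{|\rho|}(1-1)^{c-|\rho|}=0$.

If $\zeta\ne0$, multiply a nonzero component of $\zeta$ by a nonzero linear form in each argument fixed by $\rho$. The result is a nonzero block whose restriction to $\tau\setminus\rho$ vanishes whenever $\zeta|\tau=0$. These sets $\tau\setminus\rho$ are nonempty, and by (G) no $k$ of them are pairwise disjoint. The union $Y$ of a maximal disjoint family therefore has fewer than $ck$ nodes and meets all of them. Inclusion–exclusion gives
$$\psi(\rho,\zeta)=\sum_{\upsilon}(-1)^{|\upsilon|-1}\,\psi\big(\rho\cup\upsilon,\ \zeta|(\rho\cup\upsilon)\big),$$
where $\upsilon$ runs over the nonempty faces contained in $Y$. There are at most $2^{ck}$ terms, and the induction hypothesis applies to each. □

Next we encode $\varphi$ in a polytope. Let $W$ consist of the vectors $u$ with
$$u_{(\tau,\zeta)}=D^{-|\tau|/2}\pi_\tau(\zeta),$$
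where each $\pi_\tau$ is a probability distribution on $V_\tau$, and $\pi_\tau$ is the image of $\pi_\rho$ under restriction whenever $\varnothing\ne\rho\subset\tau$. All $u\in W$ satisfy $\|u\|_1\le D^c$.

Assign each nonempty face to its node with least first coordinate. The part of $u\in W$ on the faces assigned to a node $a$ is a convex combination of the corresponding parts of the vectors $x^{\{a\},\zeta}$. Hence $W/(cD)$ lies in the convex hull of at most $M$ vectors of norm at most $KD^{-1/2}$. By (5),
$$w(W)\le K\sqrt{D\log D}.\tag{10}$$

For a block $F$ and $i\le r$, let $W(i,F)$ be the subset of $W$ on which every $\pi_\tau$ is supported by $\{\zeta\mid\zeta_i=F|\tau\}$. For $\xi\in\mathbb F_q$, put $H_\xi(F):=\sum_{j<k}F^{(j)}\xi^j$, where the $F^{(j)}$ are the coefficients of $F$. Define
$$U:=\bigcap_{\xi\in\mathbb F_q}\ \operatorname{conv}\bigcup_{y\in\mathbb F_q^r}\ \bigcap_{\chi}\ \operatorname{conv}\bigcup_{(F_i)}\ \bigcap_{i\in I(\chi)}W(i,F_i).\tag{11}$$
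Here $\chi$ runs over the clauses, and $(F_i)_{i\in I(\chi)}$ runs over the tuples of blocks that satisfy $\chi$ and have $H_\xi(F_i)=y_i$.

A lift of $U$ can be built in time $q^{O(k)}=2^{O(\nu/r)}$, with absolute constants in the exponents. If $z$ satisfies $\varphi$, then $u^z\in U$, as we see by taking $y_i=H_\xi(z_i)$ and $F_i=z_i$.

**Lemma 4.2.** *If $\varphi$ is unsatisfiable, then, with $K_0:=2^{ck}+1$,*
$$U\subset K_0\operatorname{aconv}X+K_0D^{-c-1}\mathbb B.$$

**Proof.** We compare support functions in a unit direction. Let $f$ be obtained from that direction by setting to zero all coordinates of modulus at most $D^{-2c-1}$. This changes inner products with elements of $W\cup X$ by at most $D^{-c-1}$, and $f$ has at most $D^{6c}$ nonzero coordinates. So it suffices to prove
$$f'u\le2^{ck}\max_{x\in X}|f'x|\quad\text{for all }u\in U.\tag{12}$$

Call a nonempty face $\tau$ *active* for $(i,F)$ if $f_{(\tau,\zeta)}\ne0$ for some $\zeta$ with $\zeta_i=F|\tau$. Let $\mathcal L_i$ be the set of blocks $F$ for which $(i,F)$ has $k$ pairwise disjoint active faces. By (G), such a block is determined by $k$ points of the support of $f$, so $|\mathcal L_i|\le D^{6ck}$.

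Two distinct blocks have the same value under $H_\xi$ for fewer than $k$ choices of $\xi$. Since $rkD^{12ck}<q$, some $H_\xi$ is injective on each of $\mathcal L_1,\dots,\mathcal L_r$. Fix this $\xi$.

Given $y\in\mathbb F_q^r$, form a message $z$ as follows. The block $z_i$ is the member of $\mathcal L_i$ with $H_\xi(z_i)=y_i$ if there is one, and is arbitrary otherwise. This message violates some clause $\chi$. Every tuple $(F_i)$ associated with $(\xi,y,\chi)$ in (11) thus has $F_i\ne z_i$ for some $i$, and then $F_i\notin\mathcal L_i$. Consequently,
$$U\subset\operatorname{conv}\bigcup\{W(i,F)\mid i\le r,\ F\notin\mathcal L_i\}.$$

It remains to check (12) for $u\in W(i,F)$ with $F\notin\mathcal L_i$. Some set $Y$ of fewer than $ck$ nodes meets all faces that are active for $(i,F)$. The number $\phi(\tau):=\sum_\zeta f_{(\tau,\zeta)}u_{(\tau,\zeta)}$ vanishes unless $\tau$ is active. With $\rho$ running over the nonempty faces contained in $Y$, we get
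$$f'u=\sum_\rho(-1)^{|\rho|-1}\sum_{\tau\supset\rho}\phi(\tau)=\sum_\rho(-1)^{|\rho|-1}\sum_{\zeta\in V_\rho}\pi_\rho(\zeta)\,f'x^{\rho,\zeta}.$$
This proves (12). □

In the unsatisfiable case we therefore have
$$U\subset K_0\operatorname{aconv}X+Z,\qquad Z:=(W+K_0\operatorname{aconv}X)\cap K_0D^{-c-1}\mathbb B.\tag{13}$$
By (5), (9) and (10), $w(Z)=w(JZ)\le K\sqrt{D\log D}$. The remainder $Z$ thus stays small under a random projection to low dimension. The part in $\operatorname{aconv}X$ will be controlled by explicit inequalities, which true solutions satisfy by Lemma 4.1.

**Theorem 4.3.** *Assume rETH. Let $P,Q\subset\mathbb R^m$ range over full-dimensional symmetric polytopes, with $Q$ given by a lift. No randomized polynomial-time algorithm approximates $\beta(P,Q)$ within*

(i) *$o((m/\log m)^{2/3})$, if $P$ is given by a lift;*

(ii) *$O(m^{1/2-\varepsilon})$, for any fixed $\varepsilon>0$, if $P$ is given by its facets;*

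(iii) *$o((m/\log m)^{1/3})$, if $P=[-1,1]^m$.*

**Proof.** If $\varphi$ is satisfiable, fix a satisfying message $z$. It is used only in the analysis.

For (i) and (ii), let $G$ be an $m\times M$ random sign matrix, where $D\le m\le q$ is chosen below. Put $[u,v]:=m^{-1}(Gu)'GJv$. Apply Lemmas 2.4 and 4.1, the bounds (9), and the inequalities of Hoeffding and Markov. With probability at least $0.99$, for all $x,\tilde x\in X$ and $v\in Z$,
$$|[x,\tilde x]|,\ |[x,u^z]|,\ |[u^z,x]|\ \le\ \eta:=K\Big(D^{-c}+\sqrt{\frac{\log D}{Dm}}\Big),\tag{14}$$
$$\|Gu^z\|_\infty\le\Lambda:=K\sqrt{\log D},\tag{15}$$
$$\frac{\|Gv\|_2}{\sqrt m},\ \frac{\|GJv\|_2}{\sqrt m}\ \le\ K\Big(D^{-c-1}+\sqrt{\frac{D\log D}m}\Big).\tag{16}$$
Assertions about $u^z$ are omitted if $\varphi$ is unsatisfiable.

To obtain full-dimensional sets, write
$$\langle E\rangle:=\operatorname{aconv}\big(E\cup\{D^{-2c}e_1,\dots,D^{-2c}e_m\}\big).$$
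All the polytopes below lie in $[-D^c,D^c]^m$. Hence the added points contribute inner products of at most $D^{-c}$.

(i) Take $c=2$ and $m=\lceil D^3\log D\rceil$. Then $\eta\le KD^{-2}$, and the right-hand side of (16) is at most $K/D$. Define
$$P:=\big\langle\{Gu\mid u\in U,\ |[u,x]|\le\eta\ \text{for all }x\in X\}\big\rangle,$$
$$Q:=\big\langle\{m^{-1}GJv\mid v\in U,\ |[x,v]|\le\eta\ \text{for all }x\in X\}\big\rangle.$$
If $\varphi$ is satisfiable, $u=v=u^z$ is admissible by (14). By (9) and Lemma 2.4(i), $\beta(P,Q)\ge[u^z,u^z]\ge1/2$, except with probability $o(1)$.

If $\varphi$ is unsatisfiable, take admissible $u,v$, and write $u=x+u_0$ and $v=\tilde x+v_0$ according to (13). Then
$$[u,v]=[u,\tilde x]+[x,v]-[x,\tilde x]+[u_0,v_0].$$
The first two terms have modulus at most $K_0\eta$, by admissibility. The third has modulus at most $K_0^2\eta$, by (14), and the last at most $KD^{-2}$, by (16). So $\beta(P,Q)\le KD^{-2}$. The two cases differ by a factor of at least $(m/\log m)^{2/3}/K$.

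(ii) Choose $c$ with $c/(2c+1)>1/2-\varepsilon$, and take $m=\lceil D^{2c+1}\log D\rceil$. Then $\eta$ and the right-hand side of (16) are at most $KD^{-c}$. Define
$$P:=\{y\mid\|y\|_\infty\le\Lambda,\ |m^{-1}y'GJx|\le\eta\ \text{for all }x\in X\},\qquad Q:=\langle m^{-1}GJU\rangle.$$
If $\varphi$ is satisfiable, then $Gu^z\in P$ by (14) and (15), so $\beta(P,Q)\ge1/2$ as before. Otherwise, (13) and (16) give, for $y\in P$ and $v\in U$,
$$|m^{-1}y'GJv|\le K_0\eta+K\Lambda D^{-c}.$$
The two cases differ by a factor of at least $D^c/(K\sqrt{\log D})$, which grows faster than $m^{1/2-\varepsilon}$.

(iii) Take $c=1$. The nonempty faces are the $D$ single nodes, so a vector $v\in\mathbb R^M$ has $D$ parts $v_l\in\mathbb R^{q^r}$. Let $G_0$ be an $m_0\times q^r$ random sign matrix, where $m_0=\lceil D^2\log D\rceil$. Put
$$m:=Dm_0,\qquad Lv:=m^{-1}\sqrt D\,(G_0v_1,\dots,G_0v_D),\qquad Q:=\langle LU\rangle.$$
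For $P=[-1,1]^m$, the number $\beta(P,Q)$ is the largest $\ell_1$-norm on $Q$. We have $\|Lu^z\|_1=1$, and $\|Lx\|_1=1/D$ for $x\in X$.

For $v\in Z$, each vector $\sqrt Dv_l$ lies in the set
$$\{a\mid\|a\|_1\le1+K_0,\ \|a\|_2\le K_0/D\}.$$
By (5) and Lemma 2.4(ii), with probability at least $0.99$ we have $\|G_0a\|_2\le K\sqrt{m_0}/D$ on this whole set. Then $\|Lv\|_1\le K/D$ on $Z$. By (13), $\beta(P,Q)\le K/D$ if $\varphi$ is unsatisfiable. The two cases differ by a factor of at least $(m/\log m)^{1/3}/K$.

In all three cases the instance is built in time $2^{O(\nu/r)}$, with an absolute constant in the exponent. A polynomial-time algorithm with the stated factor, repeated a constant number of times, would decide $\varphi$ with bounded error in time $2^{O(\nu/r)}$ for large $\nu$. The constant in this exponent depends on the algorithm but not on $r$. Since $r$ is arbitrary, this contradicts rETH. □

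**Remark 4.4.** For fixed $c$ and $r$ these instances have length $N\le m^K$. So the exponents $2/3$, $1/2$ and $1/3$ cannot be lowered even if the approximation factor may contain a fixed power of $\log N$.

## 5. Application to linear systems containing equations

We return to system (1), with rational data and rational $\bar x$. Let $T_0$ be the set of inequalities active at $\bar x$. We assume the *strong Slater condition*: the vectors $a_s$, $s\in S$, are linearly independent, and some $\widehat x\in\mathcal F(0)$ satisfies all the inequalities strictly. The following formula belongs to the theory of normed convex processes [20], and we include its short proof.

**Lemma 5.1.** *Under the strong Slater condition,*
$$\operatorname{reg}\mathcal G(\bar x\mid0)=\max_{y\in P}\ \min\{\|d\|\mid a_t'd\ge1,\ t\in T_0;\ a_s'd=y_s,\ s\in S\}.\tag{17}$$
*This number equals $\beta([-1,1]\times P,\ \operatorname{aconv}Q_0)$, where $Q_0\subset\mathbb R^{1+m}$ is the polytope*
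$$Q_0:=\Big\{\Big(\sum_{t\in T_0}\lambda_t,\ \mu\Big)\ \Big|\ \lambda\ge0,\ \Big\|\sum_{t\in T_0}\lambda_ta_t+\sum_{s\in S}\mu_sa_s\Big\|_*\le1\Big\}.$$

**Proof.** Near $(0,\bar x)$, the graph of $\mathcal F$ is a translate of the graph of
$$\mathcal F_0(y):=\{d\mid a_t'd\ge y_t,\ t\in T_0;\ a_s'd=y_s,\ s\in S\}.$$
These sets are nonempty: solve the equations and add a large multiple of $\widehat x-\bar x$. Let $\kappa$ be the maximum of $d(0,\mathcal F_0(y))$ over the unit ball of (2).

Since $\mathcal F_0(y)+\mathcal F_0(\tilde y-y)\subset\mathcal F_0(\tilde y)$, the mapping $\mathcal F_0$ is Lipschitz with constant $\kappa$. By positive homogeneity, no smaller constant works near the origin. The maximum defining $\kappa$ is attained with $y_t=1$ for all $t\in T_0$, which gives (17). Linear programming duality shows that $Q_0$ is bounded and that the inner minimum in (17) equals $h_{Q_0}(1,y)$. □

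Conversely, every bilinear maximum is a regularity modulus, up to an arbitrarily small error.

**Lemma 5.2.** *Let $Q\subset\mathbb R^m$ be a full-dimensional symmetric polytope given by a lift, and let $\delta>0$ be rational. One can construct in polynomial time a system (1) with $m$ equations, $b=0$ and $\bar x=0$ that satisfies the strong Slater condition and, with the Chebyshev norm on $\mathbb R^n$, has*
$$\operatorname{reg}\mathcal G(0\mid0)=\beta(P,Q)+\delta\quad\text{for every unit ball }P.$$

**Proof.** Take a bounded lift $Q^\circ=B(Z)$. Since $0\in\operatorname{int}Q^\circ$, some relative interior point of $Z$ is mapped to $0$. Take this point as the origin of the affine hull of $Z$, and rescale. We may then assume that
$$Z=\{z\mid Cz\le\mathbf 1\}\subset[-1,1]^{n-1},$$
where $\mathbf 1$ is the vector of ones. Consider the system in $x=(x_0,z)$
$$\{\delta^{-1}(x_0\mathbf 1-Cz)\ge0;\ \ Bz=0\}.$$
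The matrix $B$ is surjective, and $(1,0)$ is a Slater point.

The constraints in (17) say that $x_0\ge\delta$, $z\in(x_0-\delta)Z$ and $Bz=y$. They imply $\|x\|_\infty=x_0$. Hence the inner minimum is $\delta+\|y\|_{Q^\circ}=\delta+h_Q(y)$. □

We can now state the result announced in the introduction.

**Theorem 5.3.** *Consider rational systems (1) with $m$ equations that satisfy the strong Slater condition. Let the unit ball of $\mathbb R^n$ be given by a lift, let perturbations be measured by (2), and let $N$ be the input length. Then the following hold for the approximation of $\operatorname{reg}\mathcal G(\bar x\mid0)$ in randomized polynomial time.*

(i) *If $P$ is given by a lift, the factor $O(m^{2/3}\log N)$ is attainable. Under rETH, no factor $o((m/\log m)^{2/3})$ is attainable.*

(ii) *If $P$ is given by its facets, the factor $O(\sqrt{m\log N})$ is attainable. Under rETH, no factor $O(m^{1/2-\varepsilon})$ with $\varepsilon>0$ is attainable.*

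(iii) *If $P=[-1,1]^m$, then under rETH no factor $o((m/\log m)^{1/3})$ is attainable.*

*The lower bounds already hold for $b=0$, $\bar x=0$ and the Chebyshev norm on $\mathbb R^n$.*

**Proof.** A lift of $\operatorname{aconv}Q_0$ can be computed in polynomial time. The upper bounds therefore follow from Lemma 5.1, together with Theorem 3.3 and Proposition 3.4 in dimension $m+1$. For the lower bounds, apply Lemma 5.2 with $\delta=D^{-c}$ to the instances in the proof of Theorem 4.3. The gaps change by at most a constant factor. □

**Remark 5.4.** For $P=[-1,1]^m$, the expression in Lemma 5.1 agrees with that of [8, Thm. 4.6], up to the factor $\|(\bar x,-1)\|_*$ that accounts there for left-hand side perturbations. This factor equals one in our instances. Hence (iii) also applies to the modulus computed in [8]. In particular, under rETH, no polynomial-time selection among the $2^m$ split systems approximates it within $m^{1/3-\varepsilon}$.

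In the other direction, this modulus is the largest $\ell_1$-norm on $Q_0$, so the algorithm of Khot and Naor [17] attains the factor $O(\sqrt{m/\log m})$. We have not determined the optimal exponent for this norm. Under rETH it lies between $1/3$ and $1/2$.
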